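# Strong Convexity in Stochastic Programs with Complete Recourse: How Many Random Factors Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Schultz's sufficient conditions for strong convexity of the expected recourse in $s$ tender variables require a density on $\mathbb R^s$. We determine how far this dimension can be lowered, assuming $s\ge2$, complete recourse and a projected dual feasible set with interior points. Two suitably chosen random factors always give strong convexity on all bounded sets, and one factor in general does not. For the modulus, however, no factor can be spared in the worst case. We construct a model with deterministic rows and $O(s^2\log(s/\varepsilon))$ columns in which some density gives modulus at least $1/(16s^2)$ on the unit ball, whereas every distribution on a hyperplane and every log-concave distribution gives less than $\varepsilon$. For fixed $s$, the loss on hyperplanes is exponential in the number of columns, and this order is exact among models whose projected dual set is well rounded. In such models without deterministic rows, more than $(s+1)/2$ suitable factors give a modulus independent of the number of columns.

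**Key Words:** Complete recourse, strong convexity, partially random right-hand side, factor models, coherent monotone paths, lower bounds

**AMS subject classification:** 90C15, 90C31, 52B12

## 1 Introduction

This paper examines the limits of the strong convexity theorems of Schultz [12], [13]. We consider the program

$$\min\{g(x)+Q_\mu(Ax)\ :\ x\in C\}\tag{1.1}$$

with convex $g$ and closed convex $C$, where

$$Q_\mu(\chi)=\int_{\mathbb R^s}\Phi(z-\chi)\,\mu(dz)\tag{1.2}$$

and

$$\Phi(t)=\min\{q^Ty\ :\ W_1y=t,\ W_2y=z_2,\ y\in\mathbb R^{\bar m}_+\}.\tag{1.3}$$

Throughout, $s\ge2$, and $\mu$ is a probability measure with finite first moment. The equations $W_2y=z_2$, which may be absent, are called the deterministic rows. Our $s$ is the $s_1$ of [13]. Let $P$ be the projection of the dual feasible set $\{(u_1,u_2):W_1^Tu_1+W_2^Tu_2\le q\}$ to the space of $u_1$. The main result of [13] is as follows.

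**Theorem 1.1 (Schultz)** *Assume complete recourse, full rank of the recourse matrix and $\operatorname{int}P\ne\emptyset$. Let $V$ be open and convex, and let $V_\rho$ be its $\rho$-neighbourhood, $\rho>0$. Select a point $e$ in each unbounded facet of the lineality regions of $\Phi$. If $\mu$ has a density that is bounded away from zero on all the sets $e+V_\rho$, then $Q_\mu$ is strongly convex on $V$.*

We refer to the sets $e+V_\rho$ as windows. Strong convexity underlies the Lipschitz stability theory in [11]. Later work treats risk-averse objectives [5], [6] and improves the constants [7]. To our knowledge, the general sufficient conditions in this literature all use one random dimension for each tender variable in which strong convexity is asserted.

Right-hand sides are often driven by a few common factors, so it is natural to ask whether this is necessary. We say that $\mu$ *has $k$ factors* if it is carried by an affine subspace of dimension $k$. The answer depends on whether one wants the property alone or also a useful modulus.

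For the property alone, the number $s$ can be replaced by 2. Under the assumptions of Theorem 1.1 on the second stage, there is a plane such that every normal distribution with that plane as its support makes $Q_\mu$ strongly convex on all bounded convex subsets of $\mathbb R^s$ (Theorem 3.1). In general, a line does not suffice (Proposition 3.2).

For the modulus, $s$ cannot even be replaced by $s-1$. This is our main result (Theorem 4.3). We give a model in which $P$ is almost a Euclidean ball and a large modulus is attainable. Yet the modulus is exponentially small in $\bar m/s^2$ for every distribution with fewer than $s$ factors. The same holds for every distribution on fewer than $s$ windows of moderate size, and for every normal distribution, although the nondegenerate ones satisfy Theorem 1.1.

Section 2 contains two lemmas on the edges of $P$. Section 3 gives the results on one and two factors, and Section 4 the construction. In Section 5 we show that its size, for fixed $s$, and its number of windows are of the best possible kind. We also show that, for $s\ge4$, it has no counterpart without deterministic rows. Section 6 lists what remains open.

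## 2 Recourse Models with Few Random Factors

All models in this paper satisfy the following assumptions from [13].

**(A1)** The matrix $W=\binom{W_1}{W_2}$ has full row rank, and (1.3) is feasible for every $t\in\mathbb R^s$.

**(A2)\*** The set $P$ has interior points.

By linear programming duality,

$$\Phi(t)=\max_{i=1,\dots,N}\,(d_i^Tt+\beta_i),\tag{2.1}$$

where the $d_i$ are projections of dual vertices. We take $N$ minimal. Then $N$ is the number of lineality regions, the $d_i$ are distinct, and $N\le2^{\bar m}$. Every point of $P$ is the slope of an affine minorant of $\Phi$, so $P=\operatorname{conv}\{d_1,\dots,d_N\}$. We write $h$ for the support function of $P$. The difference $\Phi-h$ is bounded, and it vanishes if there are no deterministic rows.

Let $B$ be the closed Euclidean unit ball. Fix $\alpha,\Lambda>0$ and $u^\circ$ with

$$u^\circ+\alpha B\subset P\subset u^\circ+\Lambda B.\tag{2.2}$$

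Subtracting a linear function from $\Phi$ does not affect strong convexity, so we assume $u^\circ=0$ in the proofs.

The *modulus* $\kappa(\mu)$ is the largest $\kappa\ge0$ for which $Q_\mu-\kappa\|\cdot\|^2$ is convex on $B$. This agrees with the normalization in [13]. We write $\succeq$ for the semidefinite order. A vector $w$ *exposes* the face of $P$ on which $u\mapsto w^Tu$ is maximal.

**Lemma 2.1** *Let $w$ expose the edge $[u,u+a]$ of $P$. There is a piecewise linear convex function $\psi:\mathbb R\to\mathbb R$, with smallest slope 0 and largest slope 1, such that for every $\rho>0$ and all sufficiently large $\lambda$*

$$\Phi(\lambda w+t)=u^T(\lambda w+t)+\psi(a^Tt)\qquad\text{for }\|t\|\le\rho .$$

*The number of kinks of $\psi$ is at most the number of points $d_i$ in $(u,u+a]$.*

**Proof:** If $d_i$ is not on the edge, then $d_i^Tw<u^Tw$. The corresponding term in (2.1) is therefore inactive on $\lambda w+\rho B$ for large $\lambda$. The other points have the form $d_i=u+\sigma_ia$ with $\sigma_i\in[0,1]$, and both 0 and 1 occur. Since $a^Tw=0$, the function $\psi(\tau)=\max_i(\sigma_i\tau+\beta_i)$ has the stated properties. ∎

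The vertices exposed along a line form a path of the parametric simplex method [9], also called a coherent monotone path [3]. That some such path spans $\mathbb R^s$ may well be known. We need a quantitative version, for which we use the contact set argument of Alexandrov, Bakelman and Pucci (cf. [4]).

**Lemma 2.2** *Let $c$ be a unit vector such that $c^Td_1,\dots,c^Td_N$ are distinct. There are $w\in\mathbb R^s$, numbers $\tau_1<\dots<\tau_J$ and vertices $u_0,\dots,u_J$ of $P$ with the following properties. The vector $w_j=w+\tau_jc$ exposes the edge $[u_{j-1},u_j]$, the vectors $a_j=u_j-u_{j-1}$ satisfy $c^Ta_j>0$, and*

$$\sum_{j=1}^J\frac{a_ja_j^T}{c^Ta_j}\ \succeq\ \frac{\alpha^2}{\Lambda}\,I.\tag{2.3}$$

**Proof:** Put $F(x)=\int_{-1}^1h(x+\tau c)\,d\tau$. For a vertex $u$ of $P$, let $l_u(x)$ be the length of the interval of those $\tau\in[-1,1]$ for which $h(x+\tau c)=u^T(x+\tau c)$. Since $c$ separates the vertices, $l_u$ is the positive part of a finite minimum of affine functions minus a finite maximum of affine functions. Hence it is Lipschitz. Two vertices tie for at most one $\tau$, so $F$ is differentiable with the Lipschitz gradient $\nabla F(x)=\sum_u l_u(x)u$.

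Call $x$ regular if $x\pm c$ expose vertices and every point of $[x-c,x+c]$ exposes a vertex or an edge. Normal cones of higher-dimensional faces have dimension at most $s-2$. Thus the irregular points lie in finitely many hyperplanes.

Near a regular point, the segment runs through the normal cones of a fixed sequence of adjacent vertices $u_0,\dots,u_J$, with $c^Ta_j>0$. It changes cones at $\tau_j(x)=-a_j^Tx/c^Ta_j$. There we have

$$\nabla F(x)=u_0+u_J-\sum_j\tau_j(x)a_j,\qquad \nabla^2F(x)=\sum_j\frac{a_ja_j^T}{c^Ta_j}.\tag{2.4}$$

Jensen's inequality gives $F(x)\ge2h(x)\ge2\alpha\|x\|$, and $F(0)\le\Lambda$. Therefore

$$G(x)=F(x)-\frac{\alpha^2}{2\Lambda}\|x\|^2$$

is at least $2\Lambda$ on the boundary of $(2\Lambda/\alpha)B$. For $\|b\|<\alpha/2$, the function $G(x)-b^Tx$ exceeds $\Lambda$ on this boundary, so it attains its minimum over the ball in the interior.

The Lipschitz map $\nabla G$ sends the set of all these minimizers onto the open ball $\{\|b\|<\alpha/2\}$. This set is consequently not a null set, and it contains a regular point $w$. The second-order condition $\nabla^2G(w)\succeq0$ and (2.4) give (2.3). ∎

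## 3 Strong Convexity with One and Two Factors

In this section, $w,w_j,a_j$ are taken from Lemma 2.2, and $\psi_j$ is the function that Lemma 2.1 assigns to $w_j$.

**Theorem 3.1** *Assume (A1) and (A2)\*. Let $c$ be any unit vector such that the numbers $c^Td_i$ are distinct. There is a two-dimensional linear subspace $E\ni c$ with the following property. Let $\mu$ be the law of $\bar z+\xi$, where $\bar z\in\mathbb R^s$ and $\xi$ has a density on $E$ that is bounded away from zero on compact subsets of $E$. Then $Q_\mu$ is strongly convex on every bounded convex subset of $\mathbb R^s$.*

**Proof:** Put $E=\operatorname{span}\{w,c\}$. A multiple of $c$ exposes a vertex or all of $P$, and never an edge. Hence $w_j,c$ is a basis of $E$ for each $j$.

Fix $\rho>0$ and consider $t=\bar z-\chi$ with $\|t\|\le\rho$. Choose $T$ so large that, for every $j$, the kinks of $\psi_j$ have absolute value less than $Tc^Ta_j-\rho\|a_j\|$. The slopes of $\psi_j$ increase from 0 to 1, so

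$$t\mapsto\int_{-T}^T\psi_j(a_j^Tt+\tau c^Ta_j)\,d\tau$$

has the constant Hessian $a_ja_j^T/c^Ta_j$ on $\rho B$. By Lemma 2.1, applied with radius $\rho+T$, there is $\lambda_0$ such that

$$t\mapsto\int_{-T}^T\Phi(\lambda w_j+\tau c+t)\,d\tau$$

has the same Hessian for all $j$ and all $\lambda\ge\lambda_0$.

Let $\mu_j$ be the image of Lebesgue measure on $[\lambda_0,\lambda_0+1]\times[-T,T]$ under $(\lambda,\tau)\mapsto\lambda w_j+\tau c$. It has a bounded, compactly supported density on $E$. Hence the law of $\xi$ is the sum of $r\sum_j\mu_j$ and a nonnegative measure, for some $r>0$. By (2.3), the first summand contributes to $Q_\mu$ a function with Hessian at least $(r\alpha^2/\Lambda)I$ on $\bar z+\rho B$. The second contributes a convex function. ∎

The plane has to be adapted to the model, and genericity is no substitute for this. For example, let $\Phi(t)=\max\{0,t_1,\dots,t_s\}$, and let $\mu$ be carried by a hyperplane $z_s=\sum_{i<s}\lambda_iz_i$ with $\lambda_i>0$ and $\sum\lambda_i<1$. Then $Q_\mu(\sigma e_s)$ is constant for $\sigma\ge0$, where $e_1,\dots,e_s$ are the unit vectors. So an open set of linear subspaces of dimension $s-1$ fails.

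The number 2 in Theorem 3.1 is optimal.

**Proposition 3.2** *Assume (A1) and (A2)\*, with no deterministic rows and $\bar m<2s$. If $\mu$ is carried by a line, then every point of this line is the origin of a ray on which $Q_\mu$ is affine.*

**Proof:** Write the line as $\bar z+\mathbb Rc$, where $\bar z$ is the given point. Choose primal and dual feasible bases for the right-hand sides $c$ and $-c$. Since $\bar m<2s$, they share a column $W^l\neq0$. The function $\Phi$ is linear on the cone generated by either basis. Hence

$$\Phi(\tau c+\sigma W^l)=\Phi(\tau c)+\sigma q_l\qquad\text{for all }\tau\in\mathbb R,\ \sigma\ge0 .$$

Integration gives $Q_\mu(\bar z-\sigma W^l)=Q_\mu(\bar z)+\sigma q_l$. ∎

Such models exist for every $s\ge2$: take $W=(I,-\mathbf 1)$ and $q=\mathbf 1$.

If strong convexity is required only on a prescribed ball, the line may be placed far from that ball. Then one factor suffices, with an explicit modulus.

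**Theorem 3.3** *Assume (A1), (A2)\* and (2.2). There is a compactly supported measure $\mu$ with one factor such that*

$$\kappa(\mu)\ \ge\ \frac{\alpha^2}{4\Lambda\sqrt s\,N^3}.$$

**Proof:** For $c$ uniform on the unit sphere and $a\ne0$, the event $|c^Ta|<\gamma\|a\|$ has probability at most $\gamma\sqrt s$. With $\gamma=1/(\sqrt sN^2)$, a union bound yields a unit vector $c$ such that

$$|c^T(d_i-d_l)|\ge\gamma\|d_i-d_l\|\qquad\text{for all }i,l.\tag{3.1}$$

Apply Lemma 2.2 to this $c$. Let $N_j$ be the number of kinks of $\psi_j$. The half-open edges $(u_{j-1},u_j]$ are disjoint, so $\sum_jN_j\le N$.

Let $S_j$ be the set of real numbers within distance $\|a_j\|$ of a kink of $\psi_j$. Its length satisfies $|S_j|\le2N_j\|a_j\|$. Let $\zeta_j$ be uniform on $S_j$, and let $\mu_j$ be the law of $\lambda w_j+\zeta_jc/c^Ta_j$. All $\mu_j$ are carried by the line $\lambda w+\mathbb Rc$.

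For large $\lambda$, Lemma 2.1 shows that on $B$ the function $Q_{\mu_j}(\chi)$ differs from $\mathbb E\,\psi_j(\zeta_j-a_j^T\chi)$ by an affine function. Up to a constant, $\psi_j$ is a convex combination of the functions $(\tau-b)_+$, where $b$ runs through its kinks. For $\chi\in B$, the density of $\zeta_j$ equals $1/|S_j|$ at each point $b+a_j^T\chi$. Thus $Q_{\mu_j}$ has Hessian $a_ja_j^T/|S_j|$ in the interior of $B$.

Let $\mu$ be the mixture of the $\mu_j$ with weights proportional to $N_j$. By (3.1) and (2.3),

$$\nabla^2Q_\mu\ \succeq\ \frac1{2N}\sum_j\frac{a_ja_j^T}{\|a_j\|}\ \succeq\ \frac{\gamma}{2N}\sum_j\frac{a_ja_j^T}{c^Ta_j}\ \succeq\ \frac{\gamma\alpha^2}{2N\Lambda}I .$$

The modulus is at least half of the last constant. ∎

## 4 A Model in Which Every Factor Is Needed

The bound in Theorem 3.3 can be exponentially small in $\bar m$. We now show that this cannot be avoided with fewer than $s$ factors.

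Deterministic rows allow $\Phi$ to have a kink that is strong near one site and fades away from it. We use $s$ distant sites, one for each coordinate direction, all in the hyperplane $z_1=0$. A hyperplane passing near all of them is almost parallel to the kink at the first site. It then fails to cross suitable translates of that kink.

Fix $0<\varepsilon\le1/2$ and put

$$\eta=\frac{\varepsilon}{640s},\qquad R=\eta^{-1},\qquad L=\eta^{-2},\qquad D=\eta^{-5},\qquad\delta=\eta^3 .$$

We use the following theorem of Ben-Tal and Nemirovski [2]. There is a homogeneous linear system $\Pi(x,\tau,u)\ge0$ in $x\in\mathbb R^s$, $\tau\in\mathbb R$ and auxiliary variables $u$, with $O(s\log(2/\delta))$ inequalities and variables, such that

$$\|x\|\le\tau\ \Longrightarrow\ \Pi(x,\tau,u)\ge0\text{ for some }u\ \Longrightarrow\ \|x\|\le(1+\delta)\tau .$$

Its projection to $(x,\tau)$ is the epigraph of a polyhedral sublinear function $\nu$ with

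$$(1-\delta)\|x\|\le\nu(x)\le\|x\|.\tag{4.1}$$

Let $p_1=0$ and $p_i=De_i$ for $i\ge2$. Define

$$\phi_i(x)=\max\{\nu(x+Re_i),\,\nu(x-Re_i)\},\qquad\Phi(t)=\frac1s\sum_{i=1}^s\phi_i(t-p_i).\tag{4.2}$$

Then $\Phi(t)$ is the minimum of $\frac1s\sum_i\tau_i$ subject to

$$x=t,\qquad\Pi(x-p_i\pm Re_i,\tau_i,u_i^\pm)\ge0\quad(i=1,\dots,s).$$

Splitting the free variables and adding slacks gives the form (1.3), with full row rank and

$$\bar m\le K_0\,s^2\log(s/\varepsilon)\tag{4.3}$$

for an absolute constant $K_0$. Since $\Phi-\nu$ is bounded, we have $h=\nu$ and $(1-\delta)B\subset P\subset B$. In particular, (A1) and (A2)\* hold.

If $x'\ne0$ and $d\in\partial\nu(x')$, then $\|d\|\le1$ and $d^Tx'\ge(1-\delta)\|x'\|$. Hence $d$ is within $\sqrt{2\delta}\le\eta$ of $x'/\|x'\|$. It follows that, for every $x\ne0$,

$$\Big\|d-\frac{x}{\|x\|}\Big\|\le\eta+\frac{2\|x'-x\|}{\|x\|}.\tag{4.4}$$

The next two lemmas locate the curvature of $\phi_i$. We write

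$$\Delta_vf(x)=f(x+v)+f(x-v)-2f(x).$$

**Lemma 4.1** *Let $\|v\|\le1$. Then $\Delta_v\phi_i(x)\le2\|v\|$ for all $x$. If $\|x\|>L$ or $|x_i|\ge|v_i|$, then $\Delta_v\phi_i(x)\le10\eta$.*

**Proof:** The first bound holds because $\phi_i$ is 1-Lipschitz.

Let $\|x\|>L$. Subgradients of $\phi_i$ at $x\pm v$ are convex combinations of subgradients of $\nu$ at points $x'$ with $\|x'-x\|\le2R<L$. By (4.4) they are within $5\eta$ of $x/\|x\|$. For $d^\pm\in\partial\phi_i(x\pm v)$ we obtain

$$\Delta_v\phi_i(x)\le(d^+-d^-)^Tv\le10\eta.$$

Now let $\|x\|\le L$ and $|x_i|\ge|v_i|$. Put $\phi^0(x)=\max_\pm\|x\pm Re_i\|$. The $i$-th coordinate does not change sign on $[x-v,x+v]$. On this segment $\phi^0$ is therefore the distance to one fixed point, and this distance is at least $R$. Hence $\Delta_v\phi^0(x)\le1/R$. By (4.1),

$$\Delta_v\phi_i(x)\le\Delta_v\phi^0(x)+2\delta\phi^0(x)\le\eta+2\delta(L+R)\le5\eta .\qquad∎$$

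**Lemma 4.2** *Let $F_i(x)=4^{-s}\int_{[-2,2]^s}\phi_i(x+\xi)\,d\xi$. Then $\sum_iF_i-\frac18\|\cdot\|^2$ is convex on $B$.*

**Proof:** Let $x'\in[-3,3]^s$ with $x'_i\ge1$. Both norms $\|x'\pm Re_i\|$ are at most $2R$, and their squares differ by $4Rx_i'$. Thus

$$\|x'+Re_i\|-\|x'-Re_i\|\ge1>2R\delta .$$

By (4.1), only the first term in the definition of $\phi_i$ is active at $x'$. Applying (4.4) to the points $x'+Re_i$ and $Re_i$, we see that all subgradients of $\phi_i$ at $x'$ are within $7\sqrt s\,\eta$ of $e_i$. For $x_i'\le-1$, they are within the same distance of $-e_i$.

The convex function $F_i$ has a Lipschitz gradient. Let $x\in\operatorname{int}B$ be a point where all the Hessians $H_i=\nabla^2F_i(x)$ exist. For small $\tau>0$, the difference $\nabla F_i(x+\tau e_i)-\nabla F_i(x)$ equals $\tau/4$ times the difference of the means of $\nabla\phi_i$ over two layers of thickness $\tau$. These layers lie at opposite faces of the cube $x+[-2,2]^s$, in the two regions just considered. Consequently,

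$$H_ie_i=\tfrac12(e_i+r_i)\quad\text{with}\quad\|r_i\|\le7\sqrt s\,\eta .$$

Moreover, $e_i^TH_ie_i\le\frac12$ because $\phi_i$ is 1-Lipschitz. The Cauchy–Schwarz inequality gives

$$\sum_iv^TH_iv\ \ge\ \sum_i\frac{(v^TH_ie_i)^2}{e_i^TH_ie_i}\ \ge\ \frac12\sum_i(v_i+r_i^Tv)^2\ \ge\ \frac12(1-7s\eta)^2\|v\|^2\ \ge\ \frac14\|v\|^2 .$$

This holds almost everywhere in $B$, which proves the assertion. ∎

**Theorem 4.3** *Let $s\ge2$ and $0<\varepsilon\le1/2$. The model (4.2) satisfies (A1), (A2)\*, (4.3) and $(1-\varepsilon)B\subset P\subset B$, and it has the following properties.*

*(a) Some measure $\mu$, with a density bounded away from zero on all compact sets, has $\kappa(\mu)\ge1/(16s^2)$.*

*(b) We have $\kappa(\mu)<\varepsilon$ in each of the following cases:*

- *(i) $\mu$ is carried by a slab of width 1, in particular if it has fewer than $s$ factors;*
- *(ii) $\mu$ is carried by the union of $s-1$ sets of diameter at most $1/\varepsilon$;*
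- *(iii) $\mu$ is log-concave.*

**Proof:** (a) Let $\mu_i$ be uniform on $p_i+[-2,2]^s$, and put

$$\mu=\frac1{2s}\sum_i\mu_i+\frac12\,\mathcal N(0,I).$$

Then $Q_\mu(\chi)$ is the sum of $\frac1{2s^2}\sum_iF_i(-\chi)$ and a convex function. Lemma 4.2 gives the bound.

(b) We show that in each case

$$\Delta_vQ_\mu(\chi)<\varepsilon/32\quad\text{for one of the pairs}\quad v=\tfrac18e_i,\ \ \chi=\pm\tfrac34e_i .\tag{4.5}$$

This suffices, since $\chi\pm v\in B$ implies $\Delta_vQ_\mu(\chi)\ge\kappa(\mu)/32$.

Suppose that (4.5) fails. Define

$$S_i^\pm=\Big\{z:\ \|z-p_i\|\le L+1,\ \ \big|e_i^T(z-p_i)\mp\tfrac34\big|\le\tfrac18\Big\}.$$

Take $v=e_i/8$ and $\chi=\pm\frac34e_i$. By Lemma 4.1, we have $\Delta_v\phi_j(z-\chi-p_j)\le10\eta$ unless $j=i$ and $z\in S_i^\pm$. In that case the bound is $1/4$. Hence

$$\frac{\varepsilon}{32}\ \le\ \Delta_vQ_\mu(\chi)\ \le\ 10\eta+\frac{\mu(S_i^\pm)}{4s}.$$

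Since $10\eta\le\varepsilon/64$ and $s\ge2$, it follows that

$$\mu(S_i^\pm)\ge\varepsilon/8\qquad\text{for all }i\text{ and both signs.}\tag{4.6}$$

In case (i), let $n$ be a unit normal of the slab. By (4.6), the slab contains points $z^\pm\in S_1^\pm$ and $z^i\in S_i^+$ for $i\ge2$. The vector $z^i-z^+$ is within $2L+2$ of $De_i$, and $|n^T(z^i-z^+)|\le1$. This gives $D|n_i|\le3L$. Thus $n'=(n_2,\dots,n_s)$ satisfies $\|n'\|\le3\sqrt s\,\eta^3$. The first coordinates of $z^+$ and $z^-$ differ by at least $5/4$, and $\|z^+-z^-\|\le3L$. Therefore

$$1\ \ge\ |n^T(z^+-z^-)|\ \ge\ \tfrac54|n_1|-3L\|n'\|\ \ge\ \tfrac54(1-3\sqrt s\,\eta^3)-9\sqrt s\,\eta\ >\ 1,$$

a contradiction.

In case (ii), observe that $S_1^+,\dots,S_s^+$ have mutual distances at least $D/2>1/\varepsilon$. Each of the $s-1$ sets meets at most one of them, contrary to (4.6).

In case (iii), the second coordinate has a log-concave law, which is nondegenerate by (4.6). Let $M$ be the supremum of its density and $\sigma^2$ its variance. A log-concave density on $\mathbb R$ with variance 1 is bounded by 1 ([10], Lemma 5.5), so $\sigma M\le1$.

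The set $S_2^+$ projects into an interval of length $1/4$, whence $M\ge\varepsilon/2$. The projections of $S_1^+$ and $S_2^+$ are at distance at least $D/2$. Writing $\sigma^2$ as half the mean squared difference of two independent copies, we get $\sigma\ge(\varepsilon/8)(D/2)$ from (4.6). Together these bounds give $D\le32/\varepsilon^2$, which is false. ∎

**Remark 4.4** Remark 3.4 of [13] relates a large modulus to roundness of $P$ and concentration of $\mu$. Theorem 4.3 shows that these two features alone do not control the modulus. Here $P$ is as round as one likes, and no choice of mean and covariance gives a normal distribution a modulus of $\varepsilon$.

## 5 Conclusions and Applications

We first show that the size of the example has the right order. Consider the models with at most $\bar m$ columns and $\frac12B\subset P\subset B$ for which some distribution has modulus at least $1/(16s^2)$. For each of them take the supremum of $\kappa(\mu)$ over all $\mu$ with $k$ factors. Let $\kappa_{s,k}(\bar m)$ be the infimum of these suprema.

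**Corollary 5.1** *Fix $s\ge2$ and $1\le k\le s-1$. For all sufficiently large $\bar m$,*

$$\frac{8^{-\bar m}}{16\sqrt s}\ \le\ \kappa_{s,k}(\bar m)\ \le\ s\exp\Big(-\frac{\bar m}{K_0s^2}\Big).$$

*In particular, $\kappa_{s,k}(\bar m)=2^{-\Theta(\bar m)}$, with constants depending on $s$.*

**Proof:** The first inequality follows from Theorem 3.3 and $N\le2^{\bar m}$. For the second, apply Theorem 4.3 with $\varepsilon$ equal to the right-hand side. ∎

Theorem 1.1 asks for a window at each unbounded facet. The next result shows that $s$ windows always retain a fraction of the best modulus that depends only on $s$. Their centres lie in a hyperplane. Hence, in Theorem 4.3(b), one can replace neither $s-1$ by $s$ nor the width 1 by 4. The selection step in the proof is the barycentric spanner argument of [1].

**Proposition 5.2** *Assume (A1) and (A2)\*. For every $\mu$ there are $z^1,\dots,z^s\in\mathbb R^s$ such that the equally weighted mixture $\mu'$ of the uniform distributions on the balls $z^i+2B$ satisfies*

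$$\kappa(\mu')\ge\frac{\kappa(\mu)}{2^{s+2}s^2}.$$

**Proof:** We may assume that $\lambda=2\kappa(\mu)|B|$ is positive, where $|B|$ is the volume of $B$. The distributional Hessian $\mathcal H$ of $\Phi$ is a measure with positive semidefinite values. The matrices $M(z)=\mathcal H(z+B)$ are bounded in $z$, because $\Phi$ is convex and Lipschitz. By Fubini's theorem, $\int M(z)\,\mu(dz)$ is the value on $B$ of the Hessian measure of $Q_\mu$. It is therefore at least $\lambda I$.

Let $\mathcal B$ be the bounded set of all $b$ with $bb^T\preceq M(z)$ for some $z$. For each unit vector $v$ there is $z$ with $v^TM(z)v\ge\lambda$. Then $b=M(z)v/\sqrt{v^TM(z)v}$ belongs to $\mathcal B$, and $b^Tv\ge\sqrt\lambda$. In particular, $\mathcal B$ spans $\mathbb R^s$.

Choose $b_1,\dots,b_s\in\mathcal B$, with associated points $z^i$, whose determinant has at least half the supremal absolute value. By Cramer's rule, each $b\in\mathcal B$ is a combination of the $b_i$ with coefficients in $[-2,2]$. Hence $\sqrt\lambda\le2\sum_i|b_i^Tv|$ for all unit vectors $v$, and

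$$\sum_iM(z^i)\ \succeq\ \sum_ib_ib_i^T\ \succeq\ \frac{\lambda}{4s}I .$$

For $\chi\in B$ we have $z^i-\chi+2B\supset z^i+B$. Thus, almost everywhere on $B$,

$$\nabla^2Q_{\mu'}(\chi)=\frac1{s2^s|B|}\sum_i\mathcal H(z^i-\chi+2B)\ \succeq\ \frac{2\kappa(\mu)}{2^{s+2}s^2}I .\qquad∎$$

Next we show that the deterministic rows in Theorem 4.3 are essential. The proof borrows the averaging over subspaces that Falconer [8] used for $k$-plane integrals.

**Theorem 5.3** *Let $(s+1)/2<k\le s$ and $0<\alpha\le\Lambda$. There are $\kappa_0,R_0>0$, depending only on $s,\alpha,\Lambda$, with the following property. Every model without deterministic rows that satisfies (A1), (A2)\* and (2.2) admits a log-concave measure $\mu$ with $k$ factors, carried by a ball of radius $R_0$, such that $\kappa(\mu)\ge\kappa_0$.*

**Proof:** Here $\Phi=h$, and by scaling we may assume $\alpha=1$. The letter $K$ denotes constants depending only on $s$ and $\Lambda$. Fix a smooth compactly supported function $\zeta$ that equals 1 on $(4\Lambda+2)B$, and put $f=\zeta h$.

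Since $h$ is convex and $\Lambda$-Lipschitz, both the supremum norm and the total variation of $\nabla f$ are at most $K$. Hence

$$\|\nabla f(\cdot+v)-\nabla f\|_{L^2}^2\le K\|v\| .$$

Apply Plancherel's theorem with $v=2^{-j}e_l$ and sum over $l$. On the annulus $A_j=\{2^j\le\|\omega\|\le2^{j+1}\}$, $j\ge0$, this gives $\int_{A_j}|\hat f|^2\le K2^{-3j}$. By the Cauchy–Schwarz inequality,

$$\int_{A_j}|\hat f(\omega)|\,d\omega\le K\,2^{j(s-3)/2}.\tag{5.1}$$

For a $k$-dimensional linear subspace $E$, let $\gamma_E$ be the probability measure on $E\cap B$ with density proportional to $\exp(-1/(1-\|\xi\|^2))$. It is symmetric and log-concave. Its density is smooth on $E$, so

$$|\hat\gamma_E(\omega)|\le K(1+\|\omega_E\|)^{-k-1},$$

where $\omega_E$ is the orthogonal projection of $\omega$ to $E$.

For uniformly distributed $E$, the event $\|\omega_E\|\le\tau\|\omega\|$ has probability at most $K\tau^k$. Summing over dyadic values of $\|\omega_E\|$ yields $\mathbb E|\hat\gamma_E(\omega)|\le K\|\omega\|^{-k}$. Using $|\hat f|\le K$, (5.1) and $2k\ge s+2$, we obtain

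$$\mathbb E\int(1+\|\omega\|)^{9/4}\,|\hat f(\omega)\hat\gamma_E(\omega)|\,d\omega\ \le\ K+K\sum_{j\ge0}2^{j(3/4+s/2-k)}\ \le\ K .$$

Fix $E$ for which the integral is at most $K$. By Fourier inversion, $f*\gamma_E$ is twice differentiable, and its Hessian is Hölder continuous with exponent $1/4$ and constant $K$. On $(4\Lambda+1)B$ this function coincides with $F=h*\gamma_E$.

We have $F(x)\ge h(x)\ge\|x\|$ and $F(0)\le\Lambda$. Hence $F(x)-\|x\|^2/(8\Lambda)$ attains its minimum over $4\Lambda B$ at an interior point $x_0$, where $\nabla^2F(x_0)\succeq I/(4\Lambda)$. By Hölder continuity, $\nabla^2F\succeq I/(8\Lambda)$ on $x_0+\rho B$, for some $\rho\in(0,1]$ depending only on $s$ and $\Lambda$.

Let $\mu$ be the law of $(x_0+\xi)/\rho$, where $\xi$ has law $\gamma_E$. Since $h$ is positively homogeneous, $Q_\mu(\chi)=\rho^{-1}F(x_0-\rho\chi)$. The assertion follows with $\kappa_0=\rho/(16\Lambda)$ and $R_0=1/\rho$. ∎

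For $s\ge4$ we may take $k=s-1$. For small $\varepsilon$, the resulting measure satisfies all of (i)–(iii) in Theorem 4.3, and its modulus is bounded below independently of $\bar m$. In this sense the models of [13] are quantitatively different from those of [12].

Finally, we record two consequences for problem (1.1).

Consider a model without deterministic rows, and multiply its second-stage equations by a nonsingular matrix that maps the plane of Theorem 3.1 to $\mathbb R^2\times\{0\}$. In the notation of [13], this gives a partially random right-hand side with $s_1=2$. The function $\bar Q(\chi_1,\chi_2)$, for which [13] asserts strong convexity in $\chi_1$ only, is then strongly convex in both arguments jointly on bounded convex sets. So the strong convexity hypothesis behind the growth condition in Section 4 of [13] can hold even when $x$ enters all of the $s-2$ non-random rows.

In the other direction, let $\mu$ be as in Theorem 4.3(b), and take $\chi,v$ from (4.5). Put $A=I$, $C=[-1,1]^s$ and $g(x)=-d^Tx$ with $d\in\partial Q_\mu(\chi)$. Then $\chi$ solves (1.1), and the points $\chi\pm v$, at distance $1/8$ from it, are $\varepsilon/32$-optimal. The objective is thus almost constant on a segment whose length does not depend on $\varepsilon$.

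## 6 Final Remarks

Under (A1) and (A2)\*, strong convexity on all bounded sets requires exactly two random factors in the worst case. Retaining a fraction of the best modulus that depends only on $s$ requires all $s$ factors and exactly $s$ windows of bounded size. The first fact comes from a single path of edges of $P$. The second comes from the distant sites at which deterministic rows can place the curvature of $\Phi$.

Our positive results choose the factor space to suit the model, and they make no assertion about a prescribed one. The two exponents in Corollary 5.1 differ by a factor of order $s^2$. We also do not know whether the threshold $(s+1)/2$ in Theorem 5.3 can be lowered.

## References

[1] Awerbuch, B.; Kleinberg, R.: Online linear optimization and adaptive routing, Journal of Computer and System Sciences 74 (2008), 97–114.

[2] Ben-Tal, A.; Nemirovski, A.: On polyhedral approximations of the second-order cone, Mathematics of Operations Research 26 (2001), 193–205.

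[3] Billera, L.J.; Sturmfels, B.: Fiber polytopes, Annals of Mathematics 135 (1992), 527–549.

[4] Caffarelli, L.A.; Cabré, X.: Fully Nonlinear Elliptic Equations, American Mathematical Society, Providence 1995.

[5] Claus, M.; Schultz, R.; Spürkel, K.: Strong convexity in risk-averse stochastic programs with complete recourse, Computational Management Science 15 (2018), 411–429.

[6] Claus, M.; Spürkel, K.: Strong convexity for risk-averse two-stage models with fixed complete linear recourse, arXiv:1812.08109 (2018).

[7] Claus, M.; Spürkel, K.: Improving constants of strong convexity in linear stochastic programming, Preprint, TRR 154 (2021).

[8] Falconer, K.J.: Continuity properties of k-plane integrals and Besicovitch sets, Mathematical Proceedings of the Cambridge Philosophical Society 87 (1980), 221–226.

[9] Gass, S.; Saaty, T.: The computational algorithm for the parametric objective function, Naval Research Logistics Quarterly 2 (1955), 39–45.

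[10] Lovász, L.; Vempala, S.: The geometry of logconcave functions and sampling algorithms, Random Structures and Algorithms 30 (2007), 307–358.

[11] Römisch, W.; Schultz, R.: Lipschitz stability for stochastic programs with complete recourse, SIAM Journal on Optimization 6 (1996), 531–547.

[12] Schultz, R.: Strong convexity in stochastic programs with complete recourse, Journal of Computational and Applied Mathematics 56 (1994), 3–22.

[13] Schultz, R.: Strong convexity in stochastic programs with complete recourse II: partially random right-hand side, Preprint SC 95-21, Konrad-Zuse-Zentrum für Informationstechnik Berlin, 1995.
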